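# Order-by-order Complexity Bounds for High-order Nonconvex Finite-sum Optimization below the Full-batch Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing tight bounds for high-order nonconvex finite-sum optimization count a gradient and a $p$-th derivative as the same oracle call. We determine, up to constants, how many calls of *each* order are needed to find an $\epsilon$-stationary point, provided that the total lies between one pass over the $n$ components and a small constant times the cost of the full-batch Taylor method. Suppose that the components have Lipschitz $p$-th derivatives, and let $Q_j$ bound the number of calls of order at least $j$. In this range, the task is solvable in every dimension if and only if $Q_p\gtrsim n$ and
$$Q_1Q_2\cdots Q_p\gtrsim n^{p-1/2}\epsilon^{-(p+1)}.$$
We also characterize the feasible budgets in this range when Lipschitz bounds hold at several orders simultaneously. The lower bound applies to all randomized adaptive algorithms and uses a chain of Gaussian tensors in polynomial dimension. A method with nested Taylor expansions matches it without logarithmic factors.

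## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$
with smooth, possibly nonconvex components. We seek an $\epsilon$-stationary point, meaning a point with $\|\nabla f(x)\|\le\epsilon$. Let $\Delta$ bound the initial gap, let each $\nabla^q f_i$ be $L_q$-Lipschitz, and put
$$E_q:=L_q^{1/q}\Delta/\epsilon^{(q+1)/q}.$$
Three kinds of results are known.

- *Full-batch methods.* The regularized Taylor method of order $p$ uses $O(nE_p)$ component calls (Birgin et al., 2017).
- *Variance-reduced methods.* The TP-TE method of Zhou & Gu (2022) reduces the leading term to $\widetilde O(n^{1-1/(2p)}E_p)$, with no dependence on $d$.
- *Lower bounds on the total.* Improving on Emmenegger et al. (2022), Wu et al. (2026a) proved that the optimal number of calls is $\Theta(n+n^{1-1/(2p)}E_p)$.

These results leave room for a substantial improvement. A gradient has $d$ entries, whereas a $p$-th derivative has on the order of $d^p$. Moreover, TP-TE evaluates derivatives of order two and higher only at occasional reference points. One might hope to keep its total while making almost every call a gradient call. This leads to our question:

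*How many calls of each order does a dimension-free method need?*

Let $Q_j$ bound the number of calls of order at least $j$, and let $E_*:=\min_{q\le p}E_q$. We answer the question for $n\le Q_1\le c\,nE_*$, where $c>0$ depends only on $p$. The constants $L_q$ may be infinite for $q<p$, and we normalize them to be log-convex (Section 3). Up to constant factors, a budget in this range is feasible exactly when
$$Q_q\gtrsim n\quad\text{and}\quad Q_1\cdots Q_q\gtrsim n^{q-1/2}E_q^{\,q}\qquad\text{for some }q\le p.\tag{1.2}$$

Zhou & Gu assume only that $L_p$ is finite. In that case, (1.2) says that their rate is a lower bound on the *geometric mean* of $Q_1,\dots,Q_p$. Earlier lower bounds constrain only the largest of these numbers. In particular, for large $n$, a method with the optimal total must allow a constant fraction of its calls to have the highest order. Table 1 summarizes the comparison.

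*Table 1. Bounds when only $L_p$ is finite and $\epsilon$ is sufficiently small.*

| Result | Statement | Separates the orders? |
|---|---|---|
| Birgin et al. (2017) | $Q_1=O(nE_p)$ suffices | no |
| Zhou & Gu (2022) | $Q_1=\widetilde O(n^{1-1/(2p)}E_p)$ suffices | no |
| Emmenegger et al. (2022) | $Q_1=\Omega(n^{(p-1)/(2p)}E_p)$ is necessary | no |
| Wu et al. (2026a) | $Q_1=\Theta(n^{1-1/(2p)}E_p)$ is optimal | no |
| Theorem 4.3 | $\prod_jQ_j\gtrsim n^{p-1/2}E_p^p$ suffices if $Q_p\gtrsim n$ | **yes** |
| Theorem 5.4 | $\prod_jQ_j\gtrsim n^{p-1/2}E_p^p$ is necessary if $n\le Q_1\le cnE_p$ | **yes** |

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a multilinear form. The orthogonal projection onto $U$ is $\Pi_U$. Constants, including those hidden by asymptotic notation, depend only on $p$, and $C$ may change between occurrences. A multiset subscript denotes an average over that multiset.

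## 2. Related Work

**High-order variance reduction.** Our algorithm combines the Taylor control variate of Zhou & Gu (2022) with recursive gradient estimation (Nguyen et al., 2017; Fang et al., 2018). Wu et al. (2026a) expressed this control variate through polynomial residuals and removed logarithms by checking whole epochs. We follow both ideas, although our check needs no function values. Nested reference points appear in the first-order method of Zhou et al. (2018). Here each derivative order has its own reference point.

**Counting gradients and Hessians separately.** For a single function, trade-offs between the two counts were developed by Doikov et al. (2023) and Adil et al. (2025). Lower bounds were obtained by Wu et al. (2026b) and, for convex functions, by Zhang et al. (2026). Doikov & Grapiglia (2026) study lower-order implementations of high-order methods. For finite sums, Shen et al. (2019) and Chayti et al. (2024) give algorithms that save Hessian evaluations. Our bounds concern finite sums and all $p$ counts jointly.

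**Lower-bound techniques.** Chains with flat gates come from Carmon et al. (2020). Peng et al. (2026) and Wu et al. (2026a) spread a hidden direction weakly over all components. We use this idea, together with the censoring argument in the latter paper. Q. Zhou (2026) uses the instance of Peng et al. to obtain lower bounds when the average also has a Lipschitz Hessian. Conditioning on adaptive Gaussian measurements is familiar from matrix-vector lower bounds (Simchowitz et al., 2018). Our additional ingredient is a random tensor whose arguments change at different rates, which limits the progress made by each derivative order.

## 3. Preliminaries and Assumptions

**Definition 3.1.** For $j\in[p]$, a *call of order $j$* selects $i\in[n]$ and $x\in\mathbb R^d$, and returns $f_i(x),\nabla f_i(x),\dots,\nabla^jf_i(x)$.

Our algorithm ignores the function values, while our lower bound allows their use.

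**Assumption 3.2.** Each $f_i$ is $C^p$, and $\nabla^jf_i$ is $L_j$-Lipschitz for $j\in[p]$. For some $p_0\in[p]$, we have $L_j=\infty$ when $j<p_0$. The remaining constants are positive and finite, and satisfy $L_j^2\le L_{j-1}L_{j+1}$ for $p_0<j<p$.

The setting of Zhou & Gu is $p_0=p$. Log-convexity loses only a constant factor, by two classical results. Banach's theorem states that a symmetric form satisfies $\|A\|=\sup_{\|h\|=1}|A(h,\dots,h)|$. Kolmogorov's inequality on $\mathbb R$ states that
$$\|\phi^{(k)}\|_\infty\le\tfrac\pi2\|\phi\|_\infty^{1-k/N}\|\phi^{(N)}\|_\infty^{k/N},\qquad 0<k<N.$$
Apply these along lines after mollification. They show that any list of Lipschitz bounds implies the bounds given by its log-convex envelope, multiplied by $\pi/2$.

**Assumption 3.3.** The initial point is $0$, and $f(0)-\inf f\le\Delta$.

**Definition 3.4.** A *budget* is a list $Q_1\ge\dots\ge Q_p\ge Q_{p+1}:=0$. An algorithm *obeys* it if, for every $j$, it never makes more than $Q_j$ calls of order at least $j$. The budget is *feasible* if, in every dimension, some randomized algorithm obeying it returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 3.2 and 3.3.

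Indices, points and orders may all be chosen adaptively. As in the earlier oracle bounds, computation between calls is free.

## 4. Warm-up: Nested Taylor Expansions

We first show that (1.2) is sufficient. Fix $q$ with $L_q<\infty$, and write
$$\mathcal T_z^j\phi(x):=\sum_{s=1}^j\frac1{s!}\langle\nabla^s\phi(z),(x-z)^{\otimes s}\rangle.$$
Algorithm 1 maintains a polynomial approximation of each component. Every $k_j$ epochs, it corrects this approximation through order $j$.

> **Algorithm 1: Nested Taylor Expansion**
>
> **Require:** powers of two $1=k_1\le\dots\le k_q\le T$, and a length $D>0$.
>
> Set $m=\lceil4\sqrt n\rceil$, $B=64m$, $z_0=0$ and $P_i^{(q+1)}=0$. For $e=0,\dots,T-1$:
>
> 1. Let $J=\max\{j:k_j\text{ divides }e\}$. Call every component at $z_e$ with order $J$.
> 2. For $j=J,\dots,1$ and all $i$, set $P_i^{(j)}\leftarrow P_i^{(j+1)}+\mathcal T_{z_e}^j(f_i-P_i^{(j+1)})$.
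> 3. Set $r_i=f_i-P_i^{(1)}$, $P=\frac1n\sum_iP_i^{(1)}$, $x_0=z_e$ and $v_0=0$.
> 4. For $t=0,\dots,m-1$:
>    - Let $h_t$ minimize $P(x_t+h)+\langle v_t,h\rangle+\frac\epsilon2\|h\|$ over $\|h\|\le D/m$.
>    - Set $x_{t+1}=x_t+h_t$. If $\|h_t\|<D/m$, leave this loop.
>    - Draw a multiset $S$ of $B$ independent uniform indices, and set $v_{t+1}=v_t+\nabla r_S(x_{t+1})-\nabla r_S(x_t)$.
> 5. Let $z_{e+1}$ be the last iterate. Compute $\nabla f(z_{e+1})$, and return $z_{e+1}$ if it is $\epsilon$-stationary.

An epoch makes at most $2n+2mB\le3202n$ calls and travels distance at most $D$. The next lemma explains why a product appears in (1.2).

**Lemma 4.1.** *On the convex hull of the iterates of any epoch, each $\nabla r_i$ is Lipschitz with constant $\Lambda_1:=L_q\prod_{l=2}^q(k_lD)$.*

*Proof.* Let $\Lambda_j=L_q\prod_{l=j+1}^q(k_lD)$. Let $\mathcal H_j$ be the convex hull of the iterates in the period of at most $k_j$ epochs during which the current $P_i^{(j)}$ is used. We show by downward induction that $\nabla^j(f_i-P_i^{(j)})$ is $\Lambda_j$-Lipschitz on $\mathcal H_j$.

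For $j=q$ this holds because $P_i^{(q)}$ has degree at most $q$. Suppose that it holds for some $j\ge2$. The tensor $\nabla^j(f_i-P_i^{(j)})$ vanishes at the first point of the period, so its norm on $\mathcal H_j$ is at most $\Lambda_jk_jD=\Lambda_{j-1}$. Thus $\nabla^{j-1}(f_i-P_i^{(j)})$ is $\Lambda_{j-1}$-Lipschitz on $\mathcal H_j\supseteq\mathcal H_{j-1}$. Since $P_i^{(j-1)}-P_i^{(j)}$ has degree at most $j-1$, the claim follows for $j-1$. □

**Lemma 4.2.** *If $\Lambda_1D\le\sqrt n\,\epsilon$, the expected number of executed epochs is at most $8\Delta/(\epsilon D)+2$.*

*Proof.* Condition on the history before an epoch, and let $r=f-P$. The errors $v_t-\nabla r(x_t)$, frozen when the loop ends, form a martingale starting at zero. Since $\Lambda_1D/m\le\epsilon/4$, each increment has second moment at most $\epsilon^2/(16B)$. Let $Z$ be the largest error norm. Doob's inequality gives $\mathbb EZ^2\le4m\epsilon^2/(16B)$, so $\mathbb EZ\le\epsilon/16$.

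Comparing $h_t$ with $0$ and using Lemma 4.1 gives
$$f(x_{t+1})-f(x_t)\le(Z-\epsilon/4)\|h_t\|.$$
If $\|h_t\|<D/m$, optimality gives $\|\nabla P(x_{t+1})+v_t\|\le\epsilon/2$, and hence $\|\nabla f(x_{t+1})\|\le3\epsilon/4+Z$.

Consequently, the epoch travels the full distance $D$, or it returns, or $Z>\epsilon/4$. With $I$ denoting the indicator that it returns,
$$f(z_{e+1})-f(z_e)\le DZ-\frac{\epsilon D}4\Big(1-I-\frac{4Z}\epsilon\Big).$$
Sum over the $\mathcal N$ executed epochs and take expectations. At most one epoch returns, so $-\Delta\le-\epsilon D\,\mathbb E\mathcal N/8+\epsilon D/4$. □

**Theorem 4.3.** *There is a constant $C$ such that, under Assumptions 3.2 and 3.3, a budget is feasible whenever some $q\in[p]$ satisfies*
$$Q_q\ge Cn\quad\text{and}\quad Q_1\cdots Q_q\ge Cn^{q-1/2}E_q^{\,q}.$$

*Proof.* See Appendix A. □

## 5. An Order-by-order Lower Bound

We now build a random instance on which the schedule of Algorithm 1 cannot be improved. Deferred proofs are in Appendix B.

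### 5.1. A Chain of Gaussian Tensors

The instance has $T$ links. Solving link $t$ requires an *answer* vector, obtained by inserting $g$ hidden *keys* into a tensor of order $g+1$. Each component holds an independent Gaussian share of this tensor. The key at level $l$ changes every $k_l$ links, and earlier answers uncover later keys.

A call of order $j\le g$ leaves at most $j$ tensor slots open. It therefore gives little information about an answer until one of that link's keys at levels $1,\dots,j$ has been uncovered. An additional key, at level $g+1$, switches the tensor on and restricts calls of higher order.

**Variables.** Fix $g\in[p]$ and powers of two satisfying
$$1=k_0=k_1\le\dots\le k_g\le T,\qquad k_{g+1}=\rho\ge k_g.$$
We allow $\rho>T$. Put $K=k_1\cdots k_g$ and $b_l(t)=\lceil t/k_l\rceil$. The variable $y$ consists of blocks
$$y_{l,b}\in\mathbb R^{d_0},\qquad 0\le l\le g+1,\quad 1\le b\le b_l(T).$$
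Write $w_{l,b}=y_{l,b}/k_l$ and $w_l(t)=w_{l,b_l(t)}$. *Group* $b$ consists of the links $I_b=\{t\in[T]:b_{g+1}(t)=b\}$. Let $z_b$ concatenate the distinct blocks $y_{l,b_l(t)}$ with $t\in I_b$. The vectors $z_b$ partition the coordinates.

**Random data.** The keys $u_{l,b}$, for $l\ge1$, are independent uniformly random standard basis vectors of $\mathbb R^{d_0}$, except that $u_{g+1,1}=0$. Write $u_l(t)=u_{l,b_l(t)}$. Independently, draw tensors $A_{t,i}$ of order $g+1$, for $t\in[T]$ and $i\in[n]$, with independent $N(0,1/d_0)$ entries. Their slots are numbered $0,\dots,g$. Define the answers $u_{0,t}$ by
$$\bar A_t=\frac1{\sqrt n}\sum_iA_{t,i},\qquad u_{0,t}=\bar A_t(\cdot,u_1(t),\dots,u_g(t)).$$

**Auxiliary functions.** Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $R=3(p+2)$ and
$$\psi(w)=\chi(4\|w\|),\qquad \sigma(s)=\int_{-\infty}^s\chi(|v|/3)\,dv,$$
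$$W_l(y)=\int_0^{\|y\|}s^g\big(1-\chi(s/k_l-1)\big)\chi\big(s/(2R\rho)\big)\,ds.$$
The bump $\psi$ equals $1$ within radius $1/4$ and vanishes outside radius $1/2$. We have $0\le\sigma\le12$ and $0\le\sigma'\le1$, with $\sigma'=1$ on $[-3,3]$. The radial derivative of $W_l$ is nonnegative. It vanishes for $\|y\|\le2k_l$ and equals $\|y\|^g$ for $3k_l\le\|y\|\le2R\rho$.

**Components.** Set $\Gamma_t=\psi(w_{0,t}-u_{0,t})$ for $t\in[T]$, and $\Gamma_t=1$ for $t\le0$. Define
$$G_{l,b}=\frac1{k_l}\sum_{t\in\mathbb Z:\,b_l(t)=b-1}\Gamma_t,\qquad 
\Theta_b=\psi(w_{g+1,b}-u_{g+1,b})\,\chi\Big(\frac{\|z_b\|}{R\rho}\Big).$$
For a sufficiently small constant $\eta\in(0,1)$, let
$$H=\sum_{l=0}^{g+1}\sum_bW_l(y_{l,b})+\frac\eta2\sum_t\|w_{0,t}\|^2+\sum_{l=1}^{g+1}\sum_bk_l\Big[\frac12\|w_{l,b}\|^2-G_{l,b}\,\sigma(\langle u_{l,b},w_{l,b}\rangle)\Big],$$
$$N_i=\sum_b\Theta_b\sum_{t\in I_b}A_{t,i}(w_0(t),\dots,w_g(t)),\qquad \tilde f_i=H-\eta\sqrt n\,N_i.\tag{5.1}$$
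The average is $\tilde f=H-\eta\bar N$, where $\bar N$ is defined as $N_i$ with $\bar A_t$ in place of $A_{t,i}$.

For a sufficiently large constant $a$, chosen before $\eta$, let $\mathcal E$ be the event that $\|A_{t,i}\|\le a$, $\|\bar A_t\|\le a$ and $\|u_{0,t}\|\le2$ for all $t,i$.

**Lemma 5.1.** *We have $\Pr(\mathcal E)\ge1-(n+2)Te^{-d_0/2}$. There is a constant $C_0$ such that, on $\mathcal E$, we have $\tilde f(0)-\inf\tilde f\le C_0T$ and*
$$\operatorname{Lip}(\nabla^j\tilde f_i)\le C_0\Big[1+\Big(1+\frac{\sqrt n}K\Big)\rho^{g-j}\Big],\qquad j\in[p],\ i\in[n].\tag{5.2}$$

The next two lemmas show that stationarity requires the last answer, and that this answer is expensive to find.

**Lemma 5.2.** *On $\mathcal E$, every $y$ with $\|\nabla\tilde f(y)\|\le\eta/8$ satisfies $\|y_{0,T}-u_{0,T}\|\le1/4$.*

**Lemma 5.3.** *Let $\gamma=1/(8(p+1))$. Suppose that $Q_1\ge n$, that $d_0\ge C_1Q_1T$ for a sufficiently large constant $C_1$, and that*
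$$\sum_{l=1}^{g+1}\min\{k_l,T\}\,Q_l<\gamma nT.\tag{5.3}$$
*Then the output $y$ of any algorithm obeying the budget satisfies $\|y_{0,T}-u_{0,T}\|>1/2$ with probability at least $9/10$, over the instance and the algorithm.*

### 5.2. The Feasible Budgets

Choosing $g$ and the scales according to the budget gives the converse of Theorem 4.3.

**Theorem 5.4.** *There is a constant $c\in(0,1)$ with the following property under Assumptions 3.2 and 3.3. If a budget with $n\le Q_1\le c\,nE_*$ is feasible, then some $q\in[p]$ satisfies*
$$Q_q\ge cn\quad\text{and}\quad Q_1\cdots Q_q\ge c\,n^{q-1/2}E_q^{\,q}.$$
*If the budget is in this range and no such $q$ exists, there is a dimension $d=O(Q_1^3/n^2)$ in which every algorithm obeying it has success probability at most $1/9$ on some instance.*

**Corollary 5.5.** *Suppose that $p\ge2$ and only $L_p$ is finite. Let $Q^*=n^{1-1/(2p)}E_p$. Every feasible budget with $n\le Q_1=\lambda Q^*\le c\,nE_p$ satisfies*
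$$Q_j\ge c\,Q^*\lambda^{-(j-1)/(p-j+1)}\qquad(2\le j\le p).$$
*In particular, $Q_p\ge\sqrt n\,E_p$.*

*Proof.* Theorem 5.4 gives $Q_1^{j-1}Q_j^{p-j+1}\ge c(Q^*)^p$. For the last claim, take $j=p$ and use $\lambda\le cn^{1/(2p)}$. □

*Remark 5.6.* For each $j$, Theorem 4.3 attains the displayed bound up to constants when $\lambda\ge1$ and the bound is at least $n$. For example, let $p=3$. Within the ranges of the two theorems, the budgets
$$(\lambda,\lambda,\lambda^{-2})Q^*,\qquad(\lambda,1,\lambda^{-1})Q^*,\qquad(\lambda,\lambda^{-1/2},\lambda^{-1/2})Q^*$$
all lie on the optimal frontier up to constants. The rate of Zhou & Gu corresponds to $\lambda=1$.

**Corollary 5.7.** *Suppose that only calls of order at most $h\le p$ are available, and let $S_h=\min_{q\le h}n^{1-1/(2q)}E_q$. If $2n/c\le S_h\le nE_*$, the optimal total number of calls is $\Theta(S_h)$.*

*Proof.* Theorem 4.3 gives the upper bound. Theorem 5.4 rules out $Q_1=\dots=Q_h=cS_h/2$ with $Q_{h+1}=0$. □

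*Remark 5.8.* In this range, smoothness beyond the order of the oracle gives no improvement, even when every component has it. For a single function, by contrast, second- and third-order smoothness do accelerate gradient methods (Carmon et al., 2017).

**Larger budgets?** Some upper limit on $Q_1$ is necessary in Theorem 5.4. For $p=2$, running the method of Adil et al. (2025) on full batches gives $Q_2=O(n)$ and $Q_1=\widetilde O(nE_2^{3/2})$. For fixed $n$ and $\epsilon\to0$, their product is $o(n^{3/2}E_2^2)$. We do not determine the frontier for $Q_1>c\,nE_*$.

## 6. Conclusion

Between one pass and a small constant fraction of the full-batch cost, condition (1.2) describes all feasible budgets up to constants. Under the assumption of Zhou & Gu, one can trade calls of one order for calls of another in this range, but the product of the counts cannot be reduced.

## A. Proof of Theorem 4.3

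For $j\le q$, let $T_j$ be the largest power of two not exceeding $Q_j/(3202n)$. Set
$$T=T_1,\qquad k_j=T/T_j,\qquad D=\frac{32\Delta}{\epsilon T}.$$
If the constant in the theorem is large enough, then every $T_j\ge32$ and $\prod_{j\le q}T_j\ge32^qE_q^q/\sqrt n$. Therefore
$$\Lambda_1D=\frac{32^qE_q^q\,\epsilon}{T_1\cdots T_q}\le\sqrt n\,\epsilon.$$
By Lemma 4.2 and Markov's inequality, the probability that no epoch returns is at most $1/4+2/T<1/3$.

The total number of calls is at most $3202nT\le Q_1$. For $2\le j\le q$, at most $nT/k_j=nT_j\le Q_j$ calls have order at least $j$. No call has order greater than $q$. □

## B. Proofs of the Results in Section 5

We use three standard Gaussian facts.

1. We have $\Pr(\chi_k^2\le k/2)\le e^{-k/16}$ and $\Pr(\chi_k^2\ge4k)\le e^{-k/2}$.
2. Among balls of a given radius, a centered Gaussian gives the greatest probability to the centered ball (Anderson's inequality).
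3. Suppose that a standard Gaussian vector is observed through finitely many adaptively chosen linear functionals. Conditionally on the observations, its projection onto the orthogonal complement of their span is standard Gaussian on that complement. This follows by conditioning on one functional at a time.

Throughout this appendix, constants denoted by $C$ are independent of $\eta$.

### B.1. Proof of Lemma 5.1

*Probability.* The unit sphere has a $1/(2p+2)$-net of size at most $(4p+5)^{d_0}$. The norm of a tensor of order at most $p+1$ is at most twice its maximum absolute value on tuples from this net. Thus each $A_{t,i}$ and each $\bar A_t$ has norm greater than $a$ with probability at most
$$2(4p+5)^{(p+1)d_0}e^{-d_0a^2/8}\le e^{-d_0}.$$
Also, $u_{0,t}\sim N(0,I/d_0)$. Fact 1 and a union bound give the estimate for $\Pr(\mathcal E)$.

*Initial gap.* If $\Theta_b\ne0$, every block of group $b$ has norm at most $2R\rho$. Each such block $y=k_lw$ satisfies
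$$W_l(y)\ge k_l\,\frac{\|w\|^{g+1}-3^{g+1}}{g+1}.$$
Choose $\eta\le1/a$. The arithmetic-geometric mean inequality gives
$$\eta\,|\bar A_t(w_0(t),\dots,w_g(t))|\le\frac1{g+1}\sum_{l=0}^g\|w_l(t)\|^{g+1}.$$
A block at level $l\le g$ occurs in $k_l$ links. Hence $\sum_{l,b}W_l(y_{l,b})-\eta\bar N\ge-3^{g+1}T$, and this expression vanishes at zero.

The term containing $\sigma$ with index $(g+1,1)$ is constant. Every other such term lies in $[-12k_l,0]$, and their weights $k_l$ sum to at most $(g+1)T$. The quadratic terms are nonnegative and vanish at zero. This proves the gap bound.

*Smoothness.* All components are smooth. By Banach's theorem, it suffices to bound derivatives of order $j+1\ge2$ along a unit vector $h$. The quadratic terms contribute at most $1$.

A term $\Gamma_t\,\sigma(\langle u_{l,b},w_{l,b}\rangle)$ contributes at most
$$C\big(\|h_{0,t}\|^{j+1}+k_l^{-j-1}\|h_{l,b}\|^{j+1}\big),$$
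where $h_{0,t}=0$ for $t\le0$. Each answer block occurs in at most $g+1$ of these terms, and each key block occurs in $k_l$ of them. Their total contribution is at most $C$.

The derivatives of $W_l$ are supported on $2k_l\le\|y\|\le4R\rho$. Each cutoff in its definition varies only where $\|y\|$ is comparable to that cutoff's scale. The chain rule therefore gives, on this support,
$$\|\nabla^{j+1}W_l(y)\|\le C\|y\|^{g-j}\le C(1+\rho^{g-j}).$$
These functions act on disjoint blocks, so the same bound holds for their sum.

Finally, the contribution of group $b$ to $N_i$ is $\rho^{g+1}K^{-1}\Phi(z_b/\rho)$. Here, for a vector $z$ with blocks $y_{l,b'}$,
$$\Phi(z)=\psi(y_{g+1,b}-u_{g+1,b})\,\chi(\|z\|/R)\sum_{t\in I_b}A_{t,i}(y_{0,t},y_{1,t},\dots,y_{g,b_g(t)}).$$
The sum is a homogeneous polynomial. Since slots $0$ and $1$ use different blocks for different links, its absolute value is at most
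$$a\|z\|^{g-1}\sum_{t\in I_b}\|y_{0,t}\|\|y_{1,t}\|\le a\|z\|^{g+1}.$$
By Banach's theorem, its derivatives are bounded by $C$ on $\|z\|\le2R$. Thus $\|\nabla^{j+1}\Phi\|\le C$ everywhere. The groups use disjoint coordinates, so $\|\nabla^{j+1}N_i\|\le C\rho^{g-j}/K$. Adding the contributions proves (5.2). □

### B.2. Proof of Lemma 5.2

Omitting block indices, the gradient with respect to a key block is
$$w+\nabla W_l(y)-G\,\sigma'(\langle u,w\rangle)u-\eta\nabla_y\bar N.\tag{B.1}$$
The gradient with respect to an answer block is
$$\eta w+\nabla W_0(y)+\mu(w-u)-\eta\nabla_y\bar N.\tag{B.2}$$
Here $\mu\ge0$, because $\psi$ is radially nonincreasing and $\sigma\ge0$. Moreover, $\mu=0$ if $\|w-u\|\ge1/2$, and in particular if $\|w\|\ge3$. By assumption, every vector (B.1) and (B.2) has norm at most $\eta/8$.

*Step 1: all normalized blocks have norm less than $3$.* Fix a group $b$. Let $M$ be the largest norm of its normalized blocks at levels $0,\dots,g$, and put
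$$S=\sum_{t\in I_b}\bar A_t(w_0(t),\dots,w_g(t)).$$
Suppose that $M\ge3$, and consider a block attaining $M$, at level $l$.

If $\|z_b\|\ge2R\rho$, the gradient of $\bar N$ vanishes on this group. The radial component of (B.1) is then at least $2$, and that of (B.2) is at least $3\eta$. Both are impossible.

If $\|z_b\|<2R\rho$, then
$$\|\nabla_yS\|\le aM^g,\qquad |S|\le aM^{g-1}\|z_b\|^2\le CM^{g-1}\rho^2,\qquad \|\nabla_y\Theta_b\|\le Ck_lM/\rho^2.$$
For the first bound, the block occurs in $k_l$ links and differentiation contributes a factor $1/k_l$. For the last, only the radial cutoff in $\Theta_b$ depends on this block. It follows that $\|\nabla_y\bar N\|\le Ck_lM^g$.

The radial derivative of $W_l$ is $(k_lM)^g\ge k_lM^g$. For small $\eta$, the radial component of the block gradient is therefore at least $k_lM^g/2-1\ge1/2$. This is again impossible, so $M<3$.

Now $|S|\le C\rho$ and $\|\nabla\Theta_b\|\le C/\rho$. Thus $\|\nabla_y\bar N\|\le C$ for every block of the group, including the one at level $g+1$. Taking the radial component of (B.1) at that block gives $\|w_{g+1,b}\|\le1+C\eta<3$. Consequently,
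$$\|z_b\|^2<9\sum_{l=0}^{g+1}\frac\rho{k_l}k_l^2\le R^2\rho^2,$$
so the radial cutoff in $\Theta_b$ equals $1$ near our point.

*Step 2: the key blocks.* By Step 1, $\sigma'=1$ in (B.1). Since $\nabla W_l(y)$ is a nonnegative multiple of $w$, we obtain $\|w\|\le1+C\eta<2$. Hence $\nabla W_l(y)=0$, and
$$\|w_{l,b}-G_{l,b}u_{l,b}\|\le C\eta\qquad(l\ge1).\tag{B.3}$$

*Step 3: induction along the chain.* Suppose that $\Gamma_s=1$ for all $s<t$, as holds for $t=1$. Then $G_{l,b_l(t)}=1$ for all $l\ge1$. By (B.3), every key block of link $t$ is within $C\eta$ of its key. For small $\eta$, the corresponding $\Theta_b$ equals $1$ near our point, and multilinearity gives
$$\|\nabla_{y_{0,t}}\bar N-u_{0,t}\|\le C\eta\le1/8.$$
Take the inner product of (B.2) with $w-u=w_{0,t}-u_{0,t}$. The term containing $\mu$ is nonnegative. So is the term containing $W_0$, because its gradient is nonzero only when $\|w\|\ge2\ge\|u\|$. We obtain $\eta\|w-u\|\le\eta/8+\eta/8$.

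Thus $\|w_{0,t}-u_{0,t}\|\le1/4$ and $\Gamma_t=1$. The case $t=T$ proves the lemma. □

### B.3. Proof of Lemma 5.3

Fix the algorithm's random seed. Counting its output, it produces at most $Q=\lfloor Q_1\rfloor+1$ points.

*The censored run.* Start a clock at zero. After a call of order $j$ has been answered, advance the clock by
$$\frac1{\gamma n}\sum_{l=1}^{\min\{j,g+1\}}\min\{k_l,T\}.$$
By (5.3), the clock stays below $T$. Assign to the key $u_{l,b}$ the *release time* $\tau_{l,b}=(b-2)k_l+1$.

At clock value $\tau$, the *censored oracle* answers using (5.1) with two changes. It replaces $\Gamma_t$ by zero for $t>\tau$, and it replaces $\Theta_b$ by zero for $\tau_{g+1,b}>\tau$. We first analyze the run with this oracle.

*Unreleased keys.* A reply at time $\tau$ involves no key with release time greater than $\tau$. Indeed, the factor $G_{l,b}$ of such a key is entirely censored, as is $\Theta_b$ when $l=g+1$. An uncensored $\Gamma_t$ involves only keys with release time at most $t\le\tau$.

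Let $U_{l,b}$ be the span of the $(l,b)$ blocks of all points produced at times less than $\tau_{l,b}$. This subspace is independent of $u_{l,b}$ and has dimension at most $Q$. Hence $\mathbb E\|\Pi_{U_{l,b}}u_{l,b}\|^2\le Q/d_0$. The event
$$\mathcal B_1=\Big\{\|\Pi_{U_{l,b}}u_{l,b}\|^2>\frac1{4p}\text{ for some key}\Big\}$$
therefore has probability at most $4p(p+1)TQ/d_0$.

Outside $\mathcal B_1$, a point produced before a key's release has its normalized block at distance greater than $1/2$ from that key. In particular, each censored $\Theta_b$ already vanishes near the point being queried.

*Premature answers.* Let $\mathcal B_2$ be the event that, for some $t\in[T]$, a point produced at a time less than $t$ satisfies $\|y_{0,t}-u_{0,t}\|\le1/2$.

Fix $t$ and the index $s$ of this point. Condition on all keys and on all tensors belonging to other links. Follow the run until point $s$ is produced, stopping earlier if the algorithm ends or the clock reaches $t$. Until then, replies depend on $A_{t,i}$ only through
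$$\Theta_{b_{g+1}(t)}\,A_{t,i}(w_0(t),\dots,w_g(t)).$$
We reveal linear measurements of the tensors that determine these replies.

- For a call to $i$ of order $j\le g$, reveal the contraction of $A_{t,i}$ with $w_l(t)$ in slot $l$, with all other slots open, for each $l=0,\dots,j$. Every term in a derivative of order at most $j$ leaves one of these $j+1$ slots undifferentiated, so these contractions suffice.
- For a call to $i$ of order greater than $g$, reveal all of $A_{t,i}$ if the corresponding $\Theta_b$ is uncensored. Otherwise reveal nothing.

Suppose that point $s$ is produced at a time less than $t$. Call $i$ *exposed* if, for some $l\in[g+1]$, an earlier call to $i$ had order at least $l$ and was made at time at least $\tau_{l,b_l(t)}$.

For fixed $l$, each such call advances the clock by at least $\min\{k_l,T\}/(\gamma n)$. All these advances occur within $[\max\{0,\tau_{l,b_l(t)}\},t)$, an interval of length at most $2\min\{k_l,T\}$. There are therefore at most $2\gamma n$ such calls. Summing over $l$, at most $n/4$ components are exposed.

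For unexposed components, only contractions have been revealed. Let $V_l$ be the span of the vectors used in slot $l$ of those contractions. Then $\dim V_0\le Q$, and $V_l\subseteq U_{l,b_l(t)}$ for $1\le l\le g$. For each unexposed component, the tensor subspace
$$V_0^\perp\otimes V_1^\perp\otimes\dots\otimes V_g^\perp$$
is orthogonal to every revealed measurement. By Fact 3, the projections of the unexposed tensors onto these subspaces are conditionally independent centered Gaussians with their original variance. They are also conditionally independent of the remaining tensor coordinates.

Conditionally on the measurements, we can therefore write $u_{0,t}=X+Y$ with $X$ and $Y$ independent, where
$$Y\sim N\Big(0,\frac\beta{d_0}\Pi_{V_0^\perp}\Big),\qquad 
\beta=\frac{\#\{\text{unexposed components}\}}n\prod_{l=1}^g\|\Pi_{V_l^\perp}u_l(t)\|^2.$$
Both $\beta$ and point $s$ are determined by the data on which we have conditioned. Outside $\mathcal B_1$, we have $\beta\ge\frac34(1-\frac1{4p})^g\ge\frac9{16}$. For large $C_1$, we also have $d':=\dim V_0^\perp\ge8d_0/9$.

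Whenever $\beta\ge9/16$, Facts 1 and 2 bound the conditional probability of $\|y_{0,t}-u_{0,t}\|\le1/2$ by
$$\Pr(\|Y\|\le1/2)\le\Pr(\chi_{d'}^2\le d'/2)\le e^{-d_0/18}.$$
A union bound over $s$ and $t$ gives, for large $C_1$,
$$\Pr(\mathcal B_1\cup\mathcal B_2)\le\frac{4p(p+1)TQ}{d_0}+TQe^{-d_0/18}\le\frac1{10}.$$

*The true run.* Outside $\mathcal B_1\cup\mathcal B_2$, every censored factor vanishes in a neighborhood of the point being queried. By induction on the calls, the true and censored runs coincide. The output is produced at a time less than $T$, so it satisfies $\|y_{0,T}-u_{0,T}\|>1/2$. Averaging over the seed completes the proof. □

### B.4. Proof of Theorem 5.4

Suppose that $n\le Q_1\le c\,nE_*$ and that no $q$ satisfies the conclusion. Put $\theta=\gamma/(2(p+1))$, take $c\le\theta$, and let $h=\max\{j:Q_j\ge\theta n\}$.

For $j\le h$, let $T_j$ be the smallest power of two that is at least $Q_j/(\theta n)$. Set $T=T_1$ and $\bar k_j=T/T_j$. Then
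$$T_j\le\frac{2Q_j}{\theta n},\qquad \bar k_jQ_j\le\theta nT.\tag{B.4}$$

*Scaling.* We will use
$$f_i(x)=\alpha D\,\tilde f_i(x/D),\qquad \alpha=\frac{8\epsilon}\eta,\qquad D=\frac\Delta{C_0\alpha T}.$$
On $\mathcal E$, the initial gap is at most $\Delta$. An $\epsilon$-stationary point of $f$ corresponds to an $\eta/8$-stationary point of $\tilde f$. Assumption 3.2 holds if, for every $j$, the right side of (5.2) is at most
$$\ell_j:=\frac{L_jD^j}\alpha=\frac\eta8\Big(\frac{\eta E_j}{8C_0T}\Big)^j.$$
The finite terms of $(\ell_j)$ form a log-convex sequence.

Let $M=2^{p+2}C_0$. By (B.4), $T\le2cE_*/\theta$. Since the conclusion fails for every $j\le h$, (B.4) also gives $T_1\cdots T_j\le c(2/\theta)^jE_j^j/\sqrt n$ for those $j$. Choosing $c$ sufficiently small therefore ensures that
$$\ell_j\ge M\quad(j\le p),\qquad \ell_j\bar k_1\cdots\bar k_j\ge M\sqrt n\quad(j\le h).\tag{B.5}$$

*Choosing the tensor order.* In both cases below, we set $k_j=\bar k_j$ for $1\le j\le g$.

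First suppose that $\ell_j=\infty$ for all $j\le h$. Take $g=h$ and a power of two $\rho\ge\max\{k_g,1+\sqrt n\}$. For $j>g$, the right side of (5.2) is at most $2C_0\le\ell_j$. For $j\le g$ there is nothing to check.

Otherwise, choose $g\le h$ minimizing $\ell_g\bar k_1\cdots\bar k_g$. With $\ell_{p+1}:=\infty$, put
$$\rho_0=\max\{\bar k_g,\ell_g/\ell_{g+1}\},$$
and let $\rho$ be the smallest power of two that is at least $\rho_0$. By definition, $\ell_{g+1}/\ell_g\ge1/\rho_0$. If $g>1$, minimality and log-convexity give $\ell_{g-1}/\ell_g\ge\rho_0$. Log-convexity then yields
$$\ell_j\ge\ell_g\rho_0^{g-j}\ge2^{-p}\ell_g\rho^{g-j}\qquad(j\in[p]).$$
By (B.5), $\ell_g\ge\frac M2(1+\sqrt n/K)$. Thus $\ell_j$ is at least both $2C_0$ and $2C_0(1+\sqrt n/K)\rho^{g-j}$, so it dominates the right side of (5.2).

*Checking the budget.* By (B.4), each term of (5.3) with $l\le g$ is at most $\theta nT$. If $g=h$, the last term has the same bound because $Q_{h+1}<\theta n$. If $g<h$, minimality gives $\ell_g/\ell_{g+1}\le\bar k_{g+1}$. Hence $\rho\le\bar k_{g+1}$, and (B.4) applies again. The sum is at most $(p+1)\theta nT<\gamma nT$, which proves (5.3).

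*Conclusion.* Take $d_0=\lceil C_1Q_1T\rceil$, increasing $C_1$ if necessary so that $\Pr(\mathcal E)\ge9/10$. Every instance in $\mathcal E$ satisfies Assumptions 3.2 and 3.3. By Lemmas 5.2 and 5.3, the probability that $\mathcal E$ occurs and the algorithm succeeds is at most $1/10$. Some instance in $\mathcal E$ therefore has success probability at most $1/9$. Its dimension is at most
$$(p+2)Td_0=O(Q_1T^2)=O(Q_1^3/n^2).\qquad\square$$
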